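\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.85in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newenvironment{stmt}[1]{\par\medskip\textbf{#1}: \itshape}{\par\medskip}

\title{On Non-uniqueness of Phase Retrieval\\ for an Arbitrary Prescribed Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: Novikov and Xu recently used finite difference operators to construct non-trivial pairs of compactly supported functions with the same Fourier modulus. Under a disjointness condition, their two functions also have the same modulus, that is, they are Pauli partners. We show that pairs can be replaced by Cantor sets and that the modulus can be prescribed. In every dimension, every non-zero continuous compactly supported function is uniformly approximated by Cantor sets of non-trivial Pauli partners having exactly the modulus of that function. There are also Cantor sets of Pauli partners of modulus one on any bounded aperture. This gives a negative answer to a question of Shkarin. In dimension $d\ge2$, we also construct a Cantor set of real, infinitely smooth, compactly supported Pauli partners.

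\medskip
\noindent\textbf{Keywords}: Fourier transform, phase retrieval, Pauli problem, compact support, convex integration

\noindent\textbf{AMS subject classification}: 42A38, 42B10, 35R30

\section{Introduction}
Let the Fourier transform of a function $u$ on $\R^d$ be
\begin{equation}
\hat u(p)=\frac1{(2\pi)^d}\int_{\R^d}e^{ipx}u(x)\,dx,\qquad p\in\R^d.
\end{equation}
We study two classical problems for compactly supported $u$; see \cite{GKR} for a survey.

\begin{stmt}{Problem 1 (phase retrieval)}Determine $u$, given $|\hat u|$.\end{stmt}
\begin{stmt}{Problem 2 (the Pauli problem)}Determine $u$, given $|u|$ and $|\hat u|$.\end{stmt}

In the terminology of \cite{NX2}, the functions \emph{associated} to $u$ are
\begin{equation}\label{assoc}
e^{i\alpha}u(x-y),\qquad e^{i\alpha}\overline{u(y-x)},\qquad \alpha\in\R,\ y\in\R^d.
\end{equation}
They are the trivial ambiguities. For $d\ge2$, one also wants examples that are not products
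\begin{equation}\label{tensor}
u_1(x_1)\cdots u_d(x_d).
\end{equation}
Non-proportional solutions of Problem 2 with the same data are called \emph{Pauli partners}.

Theorem 1 of Novikov and Xu \cite{NX2} gives two non-associated solutions $L\psi$, $L^*\psi$ of Problem 1, where $L$ is a finite difference operator. A version with differential operators is in \cite{NX1}. The mechanism is related to the zero-flipping of \cite{W} and to the factorization theorem of \cite{RS}. Theorem 2 of \cite{NX2} makes the two solutions Pauli partners. Their common modulus is then of a special form: it is a finite combination of disjoint translates of $|\psi|$.

For Problem 1 alone, zero-flipping can produce uncountably many solutions. For Problem 2, the constructions of Ismagilov \cite{I} and Jaming \cite{J} give uncountable families with unbounded support, but only finite families with bounded support. This is pointed out in \cite[Section 4.2]{JKP}, where uncountable families with exponential decay are obtained (with the roles of $u$ and $\hat u$ exchanged). Shkarin \cite[Question 5.2]{S} asked, for $d=1$, whether every set of Pauli partners with bounded support is discrete, and hence countable. He expected a positive answer. We know of no earlier infinite set of this kind.

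Our Theorem 1 strengthens the conclusions of Theorems 1 and 2 of \cite{NX2} on $\R^d$ in three ways. It gives a Cantor set of solutions instead of two. Their common modulus may be any non-zero continuous function $\rho\ge0$ with compact support. Finally, their phases may be taken close to any given continuous phase. In particular, the answer to Shkarin's question is negative for every such modulus. Our Theorem 2 shows that, for $d\ge2$, Cantor sets of partners exist in $C_c^\infty(\R^d)$ too.

The proof of Theorem 1 combines finite zero-flipping \cite{W,NX1} with an iteration of Nash--Kuiper type \cite{N,K}. Corrugations governed by the Bessel function $J_0$ are standard in that theory; see, e.g., \cite{CDS}. Periodic modulation of the phase was applied to Problem 2 in \cite{I}. On the circle, where the Fourier data are discrete, continuous unimodular functions with equal Fourier moduli were built by successive corrections in \cite{BK}. The proof of Theorem 2 takes from \cite{I,J} the idea of changing signs in a Riesz product. It also uses an elementary case of the expansion of the Fourier transform of a polygon over its vertices \cite{B}.

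Notation is fixed in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Preliminaries}
We write $x=(x_1,x')$, denote the standard basis by $e_1,\dots,e_d$, and put
\begin{equation}
D=-i\partial_{1},\qquad a^\tau(x)=a(x-\tau e_1),\qquad \I a(x)=\int_{-\infty}^{x_1}a(t,x')\,dt .
\end{equation}
For real $a$, let $a_\pm=\max(\pm a,0)$ and $\osc a=\sup a-\inf a$. The segment $[0,\tau]$ is understood for either sign of $\tau$. The space $C_c(U)$ consists of the continuous functions on $\R^d$ whose support is a compact subset of $U$.

A \emph{system} is a finite family $\mathbf f=(f_j)$ in $C_c(\R^d)$, with norm $\|\mathbf f\|=\max_j\sup|f_j|$. For an open set $U$, let $\G(U)$ consist of the systems
\begin{equation}\label{G}
g_j=P_j(D)\phi,\qquad \phi\in C_c^\infty(U),
\end{equation}
where the $P_j$ are monic polynomials in one variable with $|P_j|=|P_k|$ on $\R$ for all $j,k$. For such systems,
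\begin{equation}\label{exact}
|\hat g_j|=|\hat g_k|\ \text{ on }\R^d,\qquad \I(|g_j|^2-|g_k|^2)=0\ \text{ outside }\supp\phi .
\end{equation}
The first equality holds because $\hat g_j(p)=P_j(-p_1)\hat\phi(p)$. For the second, let $x\notin\supp\phi$. Then $t\mapsto\phi(t,x')\mathbf 1_{\{t<x_1\}}$ belongs to $C_c^\infty(\R)$, and we apply Plancherel's theorem to its images under $P_j(D)$.

Let $\Delta_U(\mathbf f)$ be the distance from $\mathbf f$ to the systems of $\G(U)$ with the same index set. Clearly, $|\Delta_U(\mathbf f)-\Delta_U(\mathbf f')|\le\|\mathbf f-\mathbf f'\|$.

For $h>0$, we use the partition of unity
\begin{equation}\label{part}
\pi_k(x)=\prod_{i=1}^d\beta(x_i-hk_i),\quad k\in\Z^d,\qquad \beta(t)=(1-|t|/h)_+ .
\end{equation}
The supports are cubes of side $2h$, and at most $2^d$ of the $\pi_k$ are non-zero at any point. We fix real numbers $\alpha_k$, $k\in\Z^d$, linearly independent over $\mathbb Q$.

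For real $\gamma$, the Bessel functions satisfy
\begin{equation}\label{bessel}
e^{i\gamma\sin t}=\sum_{n\in\Z}J_n(\gamma)e^{int},\qquad J_n(-\gamma)=(-1)^nJ_n(\gamma),\qquad |J_n(\gamma)|\le\frac{|\gamma/2|^{|n|}}{|n|!}.
\end{equation}
Let $\gamma_0$ be the first positive zero of $J_0$. On $[0,\gamma_0]$, $J_0$ decreases strictly from $1$ to $0$, and $J_0(\gamma)\le1-\gamma^2/8$.

Finally, $\mathcal C=\{-1,1\}^{\mathbb N}$ is the Cantor set. A \emph{cylinder} in $\mathcal C$ is obtained by fixing finitely many initial coordinates. It is again a copy of $\mathcal C$.

\section{The main results}
Our principal result is the following.

\begin{stmt}{Theorem 1}
Let $\Omega\subset\R^d$, $d\ge1$, be a non-empty bounded open set. Let $u$ be bounded, continuous and nowhere zero on $\Omega$, and zero outside $\Omega$. Let $K\subset\Omega$ be compact, and let $\varepsilon>0$. Then there are continuous functions $\theta_\omega:\Omega\to\R$, $\omega\in\mathcal C$, such that the functions
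\begin{equation}
f_\omega=ue^{i\theta_\omega}\ \text{ on }\Omega,\qquad f_\omega=0\ \text{ outside }\Omega,
\end{equation}
have the following properties:

(i) $|f_\omega|=|u|$ on $\R^d$;

(ii) $|\hat f_\omega|=|\hat f_{\omega'}|$ on $\R^d$ for all $\omega,\omega'\in\mathcal C$;

(iii) $f_\omega$ and $f_{\omega'}$ are not associated if $\omega\ne\omega'$;

(iv) $|\theta_\omega|<\varepsilon$ on $K$, and the map $\omega\mapsto f_\omega$ is continuous from $\mathcal C$ to $L^2(\R^d)$.
\end{stmt}

The proof occupies Sections 4.1--4.3. By (iii) and (iv), the $f_\omega$ form a Cantor set in $L^2(\R^d)$, which is neither discrete nor countable. This settles Question 5.2 of \cite{S}. If $|u|$ is not of the form (\ref{tensor}), then no $f_\omega$ is.

\begin{stmt}{Example 1}
Let $u\in C_c(\R^d)$, $u\not\equiv0$. Take $\Omega=\{u\ne0\}$ and $K=\{|u|\ge\varepsilon\}$. Then $f_\omega\in C_c(\R^d)$ and $|f_\omega-u|\le\varepsilon\max(2,\sup|u|)$. Thus, an arbitrarily small uniform perturbation of $u$, with the same modulus, has a continuum of pairwise non-associated Pauli partners.
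\end{stmt}

\begin{stmt}{Example 2}
Let $u$ be the indicator function of $\Omega$. Then a continuum of pairwise non-associated wavefronts $e^{i\theta_\omega}$, continuous on the aperture $\Omega$, have the same diffraction intensity.
\end{stmt}

In wavefront sensing, asymmetric apertures are used to exclude the second ambiguity in (\ref{assoc}); see, e.g., \cite{A}. Example 2 shows that no bounded aperture gives uniqueness for all continuous phases.

Theorem 1 asserts no regularity beyond continuity. For $d\ge2$, smooth examples are obtained by making the choice between $L$ and $L^*$ infinitely many times.

\begin{stmt}{Theorem 2}
Let $d\ge2$. There are a real function $\psi\in C_c^\infty(\R^d)$ and operators $L_1,L_2,\dots$ of convolution with real compactly supported measures with the following properties. Put $L_{n,1}=L_n$ and $L_{n,-1}=L_n^*$. Then the limits
\begin{equation}
f_\omega=\lim_{n\to\infty}L_{1,\omega_1}\cdots L_{n,\omega_n}\psi,\qquad\omega\in\mathcal C,
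\end{equation}
exist uniformly with all derivatives, and:

(i) each $f_\omega$ is real, belongs to $C_c^\infty(\R^d)$, and is not of the form (\ref{tensor});

(ii) $|f_\omega|$ and $|\hat f_\omega|$ do not depend on $\omega$;

(iii) $f_\omega$ and $f_{\omega'}$ are not associated if $\omega\neq\omega'$.
\end{stmt}

The proof is given in Section 4.4. We do not know whether an infinite set of Pauli partners exists in $C_c^\infty(\R)$.

The next remarks show in what sense Theorem 1 is sharp.

\begin{stmt}{Remark 1}
The Cantor set cannot be replaced by a curve. If a connected subset of $L^2(\R^d)$ consists of compactly supported solutions of Problem 2 with the same data, then all its elements are proportional.
\end{stmt}

For $d=1$, a statement of this kind is announced without proof in \cite[Section 5]{S}. We prove Remark 1 in Section 4.5.

\begin{stmt}{Remark 2}
One cannot require $u$ itself to belong to the family. Indeed, if $u\ge0$, $|f|=u$ and $|\hat f(0)|=\hat u(0)$, then $|\int f|=\int|f|$, so $f$ is proportional to $u$.
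\end{stmt}

\begin{stmt}{Remark 3}
There is no analogue for finitely supported functions on $\Z^d$. In that case, unique factorization of Laurent polynomials leaves only finitely many non-associated solutions of Problem 1; cf.\ \cite{RS}.
\end{stmt}

\section{Proofs of Theorems 1, 2 and Remark 1}
In Sections 4.1--4.3, the constants $C$, $C_0$, $C_1$ depend only on $d$, and $C$ may change from line to line.

\subsection{Associated functions, translations and superpositions}

\begin{stmt}{Lemma 1}
Let $\omega\mapsto f_\omega$ be continuous from $\mathcal C$ to $L^2(\R^d)$. Suppose that the $f_\omega$ are pairwise non-proportional and have the same compactly supported modulus $\rho$. Then they are pairwise non-associated on some cylinder.
\end{stmt}

\emph{Proof.} The function $\rho$ has no non-zero period. Hence the first relation in (\ref{assoc}) between two members forces $y=0$, that is, proportionality. The second forces $\rho(y-x)=\rho(x)$ a.e., which holds for at most one $y$. If there is no such $y$, we are done. Otherwise, put $f^\dagger(x)=\overline{f(y-x)}$. If every $f_\omega^\dagger$ is proportional to $f_\omega$, we are done again. In the remaining case, $|\langle f_\omega^\dagger,f_{\omega'}\rangle|<\|\rho\|_{L^2}^2$ at some point $\omega=\omega'$. By continuity, this holds for all $\omega,\omega'$ in some cylinder. \hfill$\square$

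\begin{stmt}{Lemma 2}
Let $a\in C_c(\R^d)$, $\supp a+[0,\tau]e_1\subset U$, $\tau_j\in\{0,\tau\}$ and $|c_j|=1$. Then $\Delta_U\big((c_ja^{\tau_j})_j\big)=0$.
\end{stmt}

\emph{Proof.} Let $\mathbf g\in\G(U)$ and $|b|=1$. Apply $(T b-D)/(T\bar b)$ to one entry of $\mathbf g$ and $(T\bar b-D)/(T\bar b)$ to the others, where $T>0$. The result is in $\G(U)$, since the common leading coefficient can be absorbed in $\phi$. In the limit $T\to\infty$, the chosen entry is multiplied by $b^2$ and the others are unchanged. So the closure of $\G(U)$ is invariant under multiplication of entries by unimodular constants. It therefore suffices to treat one choice of the $c_j$.

By mollification, we may assume that $a$ is smooth. The case $\tau=0$ is then clear. For $\tau\ne0$ and $0<\epsilon<1$, put $Y=\tau^{-1}\log(1/\epsilon)$ and
\[
S(z)=1-\epsilon e^{-i\tau z},\qquad Q_n^{\pm}(z)=\prod_{|k|\le n}(z\mp iY-2\pi k/\tau).
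\]
The quotient $S/Q_n^+$ is entire. By the Paley--Wiener--Schwartz theorem, $(S/Q_n^+)(D)$ is convolution with a distribution supported in $[0,\tau]e_1$. Hence $\phi_n=(S/Q_n^+)(D)a\in C_c^\infty(U)$. On $\R$ we have $|Q_n^-|=|Q_n^+|$, and Euler's product for the sine gives
\[
\frac{Q_n^-(z)}{Q_n^+(z)}\longrightarrow\frac{\sin(\tau(z+iY)/2)}{\sin(\tau(z-iY)/2)}=\frac{\epsilon-e^{-i\tau z}}{S(z)}.
\]
Thus $Q_n^+(D)\phi_n=a-\epsilon a^\tau$, while $Q_n^-(D)\phi_n\to\epsilon a-a^\tau$ uniformly, by dominated convergence on the Fourier side. Use $Q_n^+$ where $\tau_j=0$ and $Q_n^-$ where $\tau_j=\tau$. Let $n\to\infty$, and then $\epsilon\to0$. \hfill$\square$

\begin{stmt}{Lemma 3}
Let $\mathbf f$ be a system and $\tau_j\in\{0,\tau\}$. Let $a_\nu\in C_c(\R^d)$, $\nu\ge1$, satisfy $\supp a_\nu+[0,\tau]e_1\subset U$ and $\sum_\nu\sup|a_\nu|<\infty$. Let $\lambda_\nu$ be distinct non-zero real numbers. Let $\zeta_{j\nu}$ be a continuous unimodular function on $\supp a_\nu^{\tau_j}$, any two values of which differ by at most $\kappa$. Then
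\begin{equation}\label{super}
\limsup_{N\to\infty}\Delta_U\Big(\Big(f_j+\sum_\nu\zeta_{j\nu}\,a_\nu^{\tau_j}\,e^{i\lambda_\nu Nx_1}\Big)_j\Big)\le\Delta_U(\mathbf f)+\kappa\,\sup_x\sum_\nu|a_\nu(x)| .
\end{equation}
\end{stmt}

\emph{Proof.} Replacing each $\zeta_{j\nu}$ by one of its values $c_{j\nu}$ costs at most the last term of (\ref{super}). Next, truncate the series. Replace $\mathbf f$ by an almost nearest element of $\G(U)$, and do the same for each $(c_{j\nu}a_\nu^{\tau_j})_j$, using Lemma 2. These errors are bounded independently of $N$. It remains to show that
\[
\Delta_U\Big(\sum_{\nu=0}^ne^{i\lambda_\nu Nx_1}\mathbf g_\nu\Big)\to0,\qquad\text{where }\lambda_0=0,\quad\mathbf g_\nu=(P_{j\nu}(D)\phi_\nu)_j\in\G(U).
\]
Let $k_\nu$ be the common degree of the $P_{j\nu}$, and put
\[
P_j(z)=\prod_\nu P_{j\nu}(z-\lambda_\nu N),\qquad
\phi=\sum_\nu e^{i\lambda_\nu Nx_1}\phi_\nu\prod_{\mu\ne\nu}\big((\lambda_\nu-\lambda_\mu)N\big)^{-k_\mu}.
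\]
Then $(P_j(D)\phi)_j\in\G(U)$ and
\[
P_j(D)\phi=\sum_\nu e^{i\lambda_\nu Nx_1}\Bigg[\prod_{\mu\ne\nu}\frac{P_{j\mu}\big(D+(\lambda_\nu-\lambda_\mu)N\big)}{\big((\lambda_\nu-\lambda_\mu)N\big)^{k_\mu}}\Bigg]P_{j\nu}(D)\phi_\nu .
\]
Since the polynomials are monic, each bracket is the identity plus a differential operator of bounded order with coefficients $O(1/N)$. \hfill$\square$

\subsection{Changing the moduli}
The next lemma will be used to raise the moduli and to double the number of functions.

\begin{stmt}{Lemma 4}
Let $U\subset\Omega$ be open, $\mathbf g\in\G(U)$, and $R\in C_c(U)$ with $0\le R\le1$. Let $\mu:\Omega\to[0,1]$ be continuous, let $\zeta_j$ be continuous and unimodular on $\Omega$, and let $\mathcal B\subset\Omega$ be a closed ball. For every $\delta>0$, there is a continuous $\Phi:\Omega\to\R$ such that
\begin{equation}\label{Phi}
|\Phi|\le C\sqrt{1-\mu},\qquad \osc_{\mathcal B}\Phi\ge\min_{\mathcal B}\sqrt{1-\mu},
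\end{equation}
and such that the system $f_{j,s}=g_j+\zeta_jR\,(e^{is\Phi}-\mu)$, $s=\pm1$, satisfies
\begin{equation}\label{corr}
\Delta_U(\mathbf f)<\delta,\qquad\big|\I(|f_{j,s}|^2-|f_{k,s'}|^2)-\I(|g_j|^2-|g_k|^2)\big|<\delta\ \text{ on }\R^d .
\end{equation}
\end{stmt}

\emph{Proof.} Put $\chi_k=\pi_k/\max_l\pi_l$, and keep only the finitely many $k$ for which $\supp\pi_k$ meets $\Omega$. Since $\max_k\chi_k=1$ on $\Omega$, the function $\gamma\mapsto\prod_kJ_0(\gamma\chi_k(x))$ decreases strictly from $1$ to $0$ on $[0,\gamma_0]$. It equals $\mu(x)$ at a unique point $\gamma(x)$, which depends continuously on $x$. Moreover, $\mu\le J_0(\gamma)\le1-\gamma^2/8$. Hence
\[
\Phi=\gamma\sum_k\chi_k\sin(\alpha_kNx_1)
\]
satisfies the first bound in (\ref{Phi}). By (\ref{bessel}), with $n=(n_k)$ running over integer vectors,
\begin{equation}\label{JA}
e^{is\Phi}-\mu=\sum_{n\ne0}s^{\sum n_k}A_n\,e^{i(\sum n_k\alpha_k)Nx_1},\qquad A_n=\prod_kJ_{n_k}(\gamma\chi_k).
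\end{equation}
The frequencies here are distinct and non-zero, and $\sum\sup|A_n|<\infty$. Each $A_n$, $n\neq0$, vanishes outside a cube of side $2h$. Also $\sum|A_n(x)|\le C$, because at most $2^d$ of the $\chi_k(x)$ are non-zero.

The $\zeta_j$ are uniformly continuous on $\supp R$. Hence Lemma 3, with $\tau=0$ and amplitudes $RA_n$, gives $\Delta_U(\mathbf f)<\delta$ if $h$ is small and then $N$ is large. Fix such an $h$.

Next,
\[
|f_{j,s}|^2=|g_j|^2+R^2|e^{i\Phi}-\mu|^2+2\operatorname{Re}\big(\bar g_j\zeta_jR\,(e^{is\Phi}-\mu)\big).
\]
The middle term does not depend on $(j,s)$. For $v\in C_c(\R^d)$ and $\lambda\ne0$, we have $\I(ve^{i\lambda Nx_1})\to0$ uniformly: approximate $v$ by a smooth function and integrate by parts. Together with (\ref{JA}), this gives the second bound in (\ref{corr}) for large $N$.

Finally, by (\ref{JA}) and the Riemann--Lebesgue lemma, the mean of $e^{i\Phi}$ over $\mathcal B$ tends to the mean of $\mu$. The former has modulus at least $1-(\osc_{\mathcal B}\Phi)^2/8$. This gives the second bound in (\ref{Phi}) for large $N$. \hfill$\square$

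\medskip
The following two lemmas will remove most of a small discrepancy between the moduli.

\begin{stmt}{Lemma 5}
Let $c>0$, $b\in C_c(\R^d)$, $0\le b\le c^2$ and $\supp b+[0,\tau]e_1\subset U$. Put $b_j=b^{\tau_j}$, where $\tau_j\in\{0,\tau\}$. Let $\mathbf f$ be a system with $|f_j|\ge c$ on $\supp b_j$. For every $\delta>0$, there is a system $\mathbf f'$ such that $\Delta_U(\mathbf f')\le\Delta_U(\mathbf f)+\delta$ and, pointwise,
\begin{equation}\label{gain}
|f_j'-f_j|\le C\sqrt{b_j},\qquad\big||f_j'|^2-|f_j|^2-b_j\big|\le C\,b_j^{3/2}/c .
\end{equation}
\end{stmt}

\emph{Proof.} Put $a_k=\sqrt{2b\pi_k}$ and $t_j=\sum_ka_k^{\tau_j}\cos(\alpha_kNx_1)$. Then $|t_j|\le C\sqrt{b_j}$. Ordering the indices $k$ in any way, we have
\[
v_j:=t_j^2-b_j=\frac12\sum_k(a_k^2)^{\tau_j}\cos(2\alpha_kNx_1)+\sum_{k<l}\sum_\pm(a_ka_l)^{\tau_j}\cos\big((\alpha_k\pm\alpha_l)Nx_1\big).
\]
Set $f_j'=f_j$ outside $\supp b_j$. On $\supp b_j$, set
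\[
f_j'=f_j+\frac{f_j}{|f_j|}\Big(it_j+\frac{z_jv_j}{2c}\Big),\qquad z_j=-\frac c{|f_j|}+i\sqrt{1-\frac{c^2}{|f_j|^2}} .
\]
Then $|z_j|=1$ and $|f_j'|^2=|f_j|^2-v_j+|it_j+z_jv_j/(2c)|^2$. Since $|v_j|\le Cb_j\le Cc\sqrt{b_j}$, we obtain (\ref{gain}).

Write the cosines as sums of exponentials. Then $\mathbf f'$ has the form considered in Lemma 3. The unimodular factors are $if_j/|f_j|$ and $z_jf_j/|f_j|$. They are uniformly continuous on $\supp b_j$ and independent of $h$. The amplitudes are supported in cubes of side $2h$, and the sum of their moduli is at most $Cc$. It remains to take $h$ small and then $N$ large. \hfill$\square$

\begin{stmt}{Lemma 6}
There is $C_0\ge1$ with the following property. Let $V\subset U$ be open, and let $\mathbf f$ be a system of $m$ functions with $|f_j|\ge2c$ on $V$. Let $E_j\in C_c(V)$ be real functions such that $\I E_j\in C_c(V)$ and $|E_j|\le\eta$, where $0<\eta\le1$ and $C_0m\eta^{1/4}\le c$. For every $\delta>0$, there is a system $\mathbf f'$, equal to $\mathbf f$ outside a compact subset of $V$, such that $\Delta_U(\mathbf f')\le\Delta_U(\mathbf f)+\delta$ and
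\begin{equation}\label{equal}
\|\mathbf f'-\mathbf f\|\le C_0m\eta^{1/4},\qquad\Big||f_j'|^2-|f_j|^2+E_j-\sum_k(E_k)_+\Big|\le Cm\eta^{3/2}.
\end{equation}
\end{stmt}

\emph{Proof.} Let $\sigma=\eta^{3/2}$, and let $E$ be one of the $E_k$. We first approximate $E_+$ by a sum of small bumps, and $E_-$ by a sum of translates of the same bumps.

Fix $y=(y_2,\dots,y_d)\in h\Z^{d-1}$; for $d=1$, omit $y$. The non-decreasing functions $M^\pm(t)=\I(E_\pm)(t,y)$ have the same final value $M$. For integers $1\le n\le M/(\sigma h)$, put
\[
t_n^\pm=\min\{t:M^\pm(t)=n\sigma h\},\qquad \tau_{y,n}=t_n^--t_n^+,\qquad b_{y,n}(x)=\sigma\beta(x_1-t_n^+)\prod_{i\ge2}\beta(x_i-y_i).
\]
The points $(t_n^\pm,y)$ lie in $\supp E\subset\supp\I E$. Strictly between $t_n^+$ and $t_n^-$ we have $M^+\ne M^-$. So the segment joining these two points lies in $\supp\I E$. For small $h$, it follows that $\supp b_{y,n}+[0,\tau_{y,n}]e_1\subset V$ for all $y,n$.

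The distribution function of the measure $\sigma h\sum_n\delta_{t_n^\pm}$ differs from $M^\pm$ by at most $\sigma h$. Since $\beta$ has total variation $2$, integration by parts gives
\[
\Big|\sigma\sum_n\beta(x_1-t_n^\pm)-\frac1h\int\beta(x_1-t)E_\pm(t,y)\,dt\Big|\le2\sigma .
\]
By uniform continuity of $E$, for small $h$ we get
\begin{equation}\label{bumps}
\Big|\sum_{y,n}b_{y,n}-E_+\Big|\le3\sigma,\qquad\Big|\sum_{y,n}b_{y,n}^{\tau_{y,n}}-E_-\Big|\le3\sigma .
\end{equation}
Also $t_{n+1}^\pm-t_n^\pm\ge\sigma h/\eta$. Hence, at any point, each of these finite sums has at most $C\eta/\sigma=C\eta^{-1/2}$ non-zero terms.

Now apply Lemma 5 successively, for each $k$ and each bump $b_{y,n}$ belonging to $E_k$. Take $\tau_k=\tau_{y,n}$ and $\tau_j=0$ for $j\ne k$, and choose tolerances whose sum is $\delta$. A given entry is changed at a given point at most $Cm\eta^{-1/2}$ times, each time by at most $C\eta^{3/4}$. This defines $C_0$ and proves the first bound in (\ref{equal}). It also keeps all moduli at least $c$ on $V$ throughout the process. Since $\sigma\le c^2$, every application of Lemma 5 is legitimate.

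The errors in the second bound of (\ref{gain}) add up to at most $Cm\eta^{-1/2}\eta^{9/4}/c\le Cm\eta^{3/2}$. By (\ref{bumps}), up to a further error $3m\sigma$, the total added to $|f_j|^2$ is $(E_j)_-+\sum_{k\ne j}(E_k)_+=-E_j+\sum_k(E_k)_+$. \hfill$\square$

\subsection{Proof of Theorem 1}
We may assume that $\rho=|u|\le1$. Put $w(x)=\min\big(\rho(x),\operatorname{dist}(x,\R^d\setminus\Omega)\big)$. This function is continuous on $\R^d$ and positive exactly on $\Omega$. Fix a closed ball $\mathcal B\subset\Omega$ and $w_0>0$ such that $w_0\le w\le2w_0$ on $\mathcal B$. Let
\[
\epsilon_n=\epsilon_0q^n,\qquad U_n=\{w>\epsilon_n/2\},\qquad R_n=\rho\,(1-\epsilon_n/w)_+\in C_c(U_n).
\]
The number $q\in(0,1/4]$ will be fixed in Step 5, depending only on $d$. After that, $\epsilon_0\le\min(1/2,w_0)$ is taken sufficiently small. All the smallness conditions below are uniform in $n$.

By induction on $n\ge0$, we construct a continuous function $r_n\ge0$ and continuous functions $\theta_j:\Omega\to\R$, $j\in\{-1,1\}^n$. With $\zeta_j=(u/\rho)e^{i\theta_j}$, they will satisfy
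\begin{equation}\label{ind}
\supp r_n\subset\{w\ge\epsilon_n\},\qquad|r_n-R_n|\le\epsilon_{n+1}\rho,\qquad\Delta_{U_n}\big((r_n\zeta_j)_j\big)<\epsilon_n^{20}.
\end{equation}
For $n=0$ there is one index, and we take $r_0=R_0$, $\theta_\emptyset=0$. Then the distance in (\ref{ind}) is zero. Suppose that (\ref{ind}) holds for $n$.

\medskip
\emph{Step 1: doubling.} On $U_n$ we have
\begin{equation}\label{lower}
R_{n+1}\ge\rho/2\ge\epsilon_n/4 .
\end{equation}
Put $\mu=r_n/R_{n+1}$ on $U_n$ and $\mu=0$ elsewhere. This function is continuous. On $\{w\ge\epsilon_n\}$, we have $R_{n+1}-R_n=\rho(\epsilon_n-\epsilon_{n+1})/w$ and $|r_n-R_n|\le\rho\epsilon_{n+1}/w$. Elsewhere $\mu=0$. Consequently,
\begin{equation}\label{mu}
0\le1-\mu\le\frac{2\epsilon_n}w\ \text{ on }\Omega,\qquad1-\mu\ge\frac{\epsilon_n}{4w_0}\ \text{ on }\mathcal B .
\end{equation}

Choose $\mathbf g=(P_j(D)\phi)_j\in\G(U_n)$ with $|g_j-r_n\zeta_j|<\epsilon_n^{20}$. Put $K'=\supp\phi\cup\supp r_n$, and choose a real $\chi\in C_c^\infty(U_n)$ equal to $1$ near $K'$. Let $\delta=\epsilon_n^{30}/(1+\sup|\partial_1\chi|)$. Lemma 4, with $U=U_{n+1}$ and $R=R_{n+1}$, gives a function $\Phi_n$ and the system
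\begin{equation}\label{fl}
f_l=R_{n+1}\zeta_je^{is\Phi_n}+(g_j-r_n\zeta_j),\qquad l=(j,s)\in\{-1,1\}^{n+1},
\end{equation}
with $\Delta_{U_{n+1}}(\mathbf f)<\delta$.

\medskip
\emph{Step 2: correction.} Fix one index $l_0$, and put $F_l=|f_l|^2-|f_{l_0}|^2$. By (\ref{fl}), $\supp F_l\subset K'$ and $|F_l|\le6\epsilon_n^{20}$. By (\ref{exact}) and (\ref{corr}), $|\I F_l|<\delta$ outside $K'$. Hence the functions
\[
E_l=\partial_1(\chi\,\I F_l)=F_l+(\partial_1\chi)\,\I F_l
\]
satisfy $E_l,\I E_l\in C_c(U_n)$ and $|E_l-F_l|\le\epsilon_n^{30}$.

Apply Lemma 6 with
\[
V=U_n,\qquad U=U_{n+1},\qquad c=\epsilon_n/10,\qquad\eta=7\epsilon_n^{20},\qquad m=2^{n+1}\le1/\epsilon_n .
\]
Its hypotheses hold for small $\epsilon_0$, by (\ref{lower}) and (\ref{fl}). We obtain a system $\mathbf f'$, equal to $\mathbf f$ outside a compact subset of $U_n$, such that
\begin{equation}\label{fprime}
\Delta_{U_{n+1}}(\mathbf f')\le2\delta,\qquad\|\mathbf f'-\mathbf f\|\le C\epsilon_n^4,\qquad\big||f_l'|^2-|f_{l_0}'|^2\big|\le C\epsilon_n^{29}.
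\end{equation}

\emph{Step 3: the new phases.} By (\ref{lower}), (\ref{fl}) and (\ref{fprime}), we can write
\[
f_l'=Z_l\,R_{n+1}\zeta_je^{is\Phi_n},\qquad|Z_l-1|\le C\epsilon_n^3,
\]
where $Z_l$ is continuous on $\Omega$ and equals $1$ outside a compact subset of $U_n$. Using the principal argument, define
\[
r_{n+1}=|f_{l_0}'|,\qquad\theta_l=\theta_j+s\Phi_n+\arg Z_l .
\]
Then $\supp r_{n+1}=\supp R_{n+1}$ and $|r_{n+1}-R_{n+1}|\le C\epsilon_n^3\rho$. The difference $|r_{n+1}\zeta_l-f_l'|=\big||f_{l_0}'|-|f_l'|\big|$ vanishes outside $U_n$. On $U_n$ it is at most $C\epsilon_n^{28}$, by (\ref{lower}) and (\ref{fprime}). For small $\epsilon_0$, we have $C\epsilon_n^3\le\epsilon_{n+2}$ and $C\epsilon_n^{28}+2\delta<\epsilon_{n+1}^{20}$. So (\ref{ind}) holds for $n+1$.

In addition, (\ref{Phi}) and (\ref{mu}) give, for some $C_1\ge1$,
\begin{equation}\label{incr}
|\theta_{j,s}-\theta_j|\le C_1\sqrt{\epsilon_n/w},\qquad|\theta_{j,s}-\theta_j-s\Phi_n|\le C\epsilon_n^3,\qquad\osc_{\mathcal B}\Phi_n\ge\tfrac12\sqrt{\epsilon_n/w_0}.
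\end{equation}

\emph{Step 4: the limit.} Let $\omega|n$ denote the first $n$ coordinates of $\omega\in\mathcal C$. By (\ref{incr}), $\theta_{\omega|n}$ converges to a continuous function $\theta_\omega$, uniformly in $\omega$ and locally uniformly in $\Omega$. Moreover, $|\theta_\omega|\le2C_1\sqrt{\epsilon_0/w}$, which is less than $\varepsilon$ on $K$ for small $\epsilon_0$. Dominated convergence shows that $\omega\mapsto f_\omega$ is continuous into $L^2$. This proves (iv), and (i) is obvious.

Let $\mathbf g^{(n)}\in\G(U_n)$ be the system chosen in Step 1. By (\ref{ind}), $g^{(n)}_{\omega|n}\to f_\omega$ pointwise and boundedly on the bounded set $\Omega$. Hence the Fourier transforms converge pointwise, and (ii) follows from (\ref{exact}).

\medskip
\emph{Step 5: the functions are different.} Fix $q=(32C_1)^{-2}$. Suppose that $\omega$ and $\omega'$ first differ in coordinate $n+1$. By (\ref{incr}), on $\mathcal B$ and for small $\epsilon_0$,
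\[
|\theta_\omega-\theta_{\omega'}-2\omega_{n+1}\Phi_n|\le C\epsilon_n^3+4C_1\sqrt{q\epsilon_n/w_0}\le\tfrac14\sqrt{\epsilon_n/w_0}.
\]
Therefore $\osc_{\mathcal B}(\theta_\omega-\theta_{\omega'})\ge\frac12\sqrt{\epsilon_n/w_0}>0$. Since $\mathcal B$ is connected, $e^{i(\theta_\omega-\theta_{\omega'})}$ is not constant on it. So the $f_\omega$ are pairwise non-proportional. Passing to the cylinder given by Lemma 1, we obtain (iii). This completes the proof of Theorem 1.

\subsection{Proof of Theorem 2}
Let first $d=2$. In this section, constants may depend on the functions involved. Put
\[
H=\{x\in\R^2:|x_1|\le|x_2|\le1\},\qquad\mathcal V=\{(\pm1,\pm1)\}.
\]
Thus $H$ is an hourglass and $\mathcal V$ is the set of its four corners. We shall build convolution operators that annihilate a smooth function on $H$ away from the corners, and move what remains off $H$.

Let $\mathcal E$ be the ring of entire functions $Q$ on $\mathbb C^2$ such that $|Q(z)|\le\exp\big(C\log^A(2+|z|)\big)$ for some $C$ and $A$.

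\begin{stmt}{Lemma 7}
For every integer $A\ge1$, there are a set $\Lambda\subset\mathbb N$ and non-zero real numbers $a_\lambda$, $\lambda\in\Lambda$, such that:

(a) $|a_\lambda|\le C\exp(-\log^{A+1}\lambda)$;

(b) $\varphi(t)=\sum_{\lambda}a_\lambda\cos(2\pi\lambda t)$ vanishes to infinite order at the integers;

(c) $\Sigma=\{k\lambda+l\mu:\lambda,\mu\in\Lambda,\ k,l\in\{\pm1,\pm2\}\}$ has $O(\log^{2A+2}T)$ points in $[-T,T]$ as $T\to\infty$.
\end{stmt}

\emph{Proof.} Choose $n_*\ge1$ so that $n^A\le2^n$ for all $n\ge n_*$. Put
\[
\Lambda_n=\{4^n+2^nj:0\le j<n^A\}\subset[4^n,2\cdot4^n),\qquad\Lambda=\bigcup_{n\ge n_*}\Lambda_n,\qquad a_\lambda=\lambda\prod_{\mu\in\Lambda\setminus\{\lambda\}}\Big(1-\frac\lambda\mu\Big)^{-1}.
\]
Let $\lambda\in\Lambda_n$, $\mu\in\Lambda_{k}$, $\mu\ne\lambda$. Then $|1-\lambda/\mu|$ is at least $4^{n-k-1}$ for $k<n$, at least $2^{-n-1}$ for $k=n$, and at least $\exp(-4^{n-k+1})$ for $k>n$. Since $\#\Lambda_k=k^A$, summation gives
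\[
\sum_{\mu\ne\lambda}\log|1-\lambda/\mu|\ge cn^{A+2}-Cn^{A+1},\qquad c>0 .
\]
This proves (a). The same bound holds, uniformly in $N$, for the coefficients $a_\lambda^{N}$ defined using only the blocks with $n\le N$. These are $a_\lambda^N=-1/W_N'(\lambda)$, where $W_N(z)=\prod(1-z/\mu)$ is the product over those blocks. By the residue theorem, $\sum_\lambda a_\lambda^N\lambda^l=0$ for $0\le l\le\deg W_N-2$. Dominated convergence gives $\sum_\lambda a_\lambda\lambda^l=0$ for all integers $l\ge0$, which implies (b).

For (c), let $\lambda\in\Lambda_n$, $\mu\in\Lambda_{n'}$, $n'\le n$. If $n'\ge n-1$, then $k\lambda+l\mu$ is divisible by $2^{n-1}$. Otherwise $|k\lambda+l\mu|\ge\frac34\,4^n$. So a non-zero value in $[-T,T]$ requires $n\le1+\log_2T$. Only $O(\log^{2A+2}T)$ pairs $\lambda,\mu$ satisfy this. \hfill$\square$

\begin{stmt}{Lemma 8}
Let $\mathcal Q\subset\mathcal E$ be finite and $\ell>0$. There is a real, odd, non-zero $\psi\in C_c^\infty(\R^2)$, supported in $\ell H$, such that:

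(a) for each $Q\in\mathcal Q$, $Q\hat\psi$ is the Fourier transform of a smooth function supported in $\ell H$;

(b) $P(p)\hat\psi(p)=\sum_{v\in\mathcal V}e^{i\ell pv}Q_v(p)$ for some $P,Q_v\in\mathcal E$, where $P$ is non-zero, even, and real on $\R^2$.
\end{stmt}

\emph{Proof.} Since $\mathcal E$ is invariant under dilations, we may take $\ell=1$. Choose an integer $A\geq1$ that serves for all $Q\in\mathcal Q$ in the definition of $\mathcal E$, and take $\varphi$ from Lemma 7. Write
\[
\Pi(x)=\varphi(x_2)\varphi(x_2-x_1)\varphi(x_2+x_1)=\sum_\kappa c_\kappa e^{i\kappa x}.
\]
The frequencies are $\kappa=2\pi(\lambda_2-\lambda_1,\lambda_0+\lambda_1+\lambda_2)$ with $\lambda_i\in\Lambda\cup(-\Lambda)$. Hence $\kappa_1$ and $\kappa_1\pm\kappa_2$ belong to $2\pi\Sigma$. By Lemma 7(a),
\begin{equation}\label{decay}
\sum_\kappa|c_\kappa|\exp\big(C\log^A(2+|\kappa|)\big)<\infty\quad\text{for every }C .
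\end{equation}
Let $s_H=\operatorname{sgn}(x_2)\mathbf 1_H$ and $\psi=s_H\Pi$. The even function $\Pi$ vanishes to infinite order on $\partial H$. So $\psi$ is smooth and odd, and $\partial^\alpha\psi=s_H\partial^\alpha\Pi$. It is non-zero because $\psi(0,t)=\varphi(t)^3$ for $0<t<1$.

Let $Q=\sum q_\alpha z^\alpha\in\mathcal Q$. Cauchy's estimates give $\sum|q_\alpha||\kappa|^{|\alpha|}\le\exp\big(C\log^A(2+|\kappa|)\big)$. By (\ref{decay}), the series $\sum q_\alpha(i\partial)^\alpha\psi$ converges uniformly with all derivatives. Its sum is supported in $H$ and has Fourier transform $Q\hat\psi$. This proves (a).

Integrating first in $x_1$, we find
\[
\int s_H(x)e^{ipx}dx=\frac1{ip_1}\sum_{v\in\mathcal V}v_1v_2\int_0^1e^{it\,pv}dt=-\sum_{v\in\mathcal V}\frac{v_1v_2\,e^{ipv}}{p_1\,(pv)} .
\]
Here the contributions of $t=0$ cancel under $v\mapsto-v$. Since $e^{i\kappa v}=1$, for real $p$ with $p_1,p_1\pm p_2\notin2\pi\Z$ we get
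\begin{equation}\label{vertex}
(2\pi)^2\hat\psi(p)=-\sum_{v\in\mathcal V}v_1v_2\,e^{ipv}\sum_\kappa\frac{c_\kappa}{(p_1+\kappa_1)\,(pv+\kappa v)} .
\end{equation}
Put
\[
W(z)=z^2\prod_{\sigma\in\Sigma,\ \sigma>0}\Big(1-\frac{z^2}{(2\pi\sigma)^2}\Big),\qquad P(p)=W(p_1)W(p_1+p_2)W(p_1-p_2).
\]
By Lemma 7(c), $\log|W(z)|\le C\log^{2A+3}(2+|z|)$. For $\sigma\in\Sigma$, the function $W(z)/(z-2\pi\sigma)$ is entire. By the maximum principle, its modulus is at most $\max_{|z'-z|\le2}|W(z')|$. Since $\sum|c_\kappa|<\infty$, multiplication by $P$ turns each inner sum in (\ref{vertex}) into an element of $\mathcal E$. This proves (b). \hfill$\square$

\medskip
\emph{The operators.} Let $\ell_n=20^{-n}$. For $n=0,1,\dots$ in turn, take $\psi_n,P_n,Q_{n,v}$ from Lemma 8 with $\ell=\ell_n$. At step $n$, let $\mathcal Q$ consist of all products
\begin{equation}\label{Qn}
\prod_{k<n}P_k^{m_k}T_k,\qquad0\le m_k\le n,\quad T_k\in\{1\}\cup\{Q_{k,v}:v\in\mathcal V\}.
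\end{equation}
For $n\ge1$, let $B_n$ be the operator with Fourier multiplier
\[
b_n(p)=t_n\cos(5\ell_np_2)\,P_0(p)\cdots P_{n-1}(p)\,\hat\psi_n(p),\qquad t_n>0 .
\]
The function $b_n$ is odd and purely imaginary on $\R^2$. By Lemma 8(a), $B_n$ is convolution with a real odd function in $C_c^\infty(\R^2)$. Choose $t_n$ so that this function has $L^1$ norm at most $2^{-n}$.

Put $L_n=\mathrm{Id}+B_n$, so that $L_n^*=\mathrm{Id}-B_n$. Then
\begin{equation}\label{riesz}
f_\omega=\prod_{n\ge1}(\mathrm{Id}+\omega_nB_n)\,\psi_0=\sum_S\Big(\prod_{n\in S}\omega_n\Big)\Psi_S,\qquad\Psi_S=\Big(\prod_{n\in S}B_n\Big)\psi_0,
\end{equation}
where $S$ runs over the finite sets of positive integers. The series converges absolutely and uniformly in $x$ and $\omega$, with all derivatives in $x$. Since $|1+b_n|=|1-b_n|$, the function $|\hat f_\omega|$ does not depend on $\omega$. Each $\Psi_S$ is non-zero, because its Fourier transform is a product of non-zero entire functions.

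\medskip
\emph{The supports of the $\Psi_S$ are pairwise disjoint.} Let $S=\{n_1<\dots<n_k\}$ and $n_0=0$. In the product $\hat\Psi_S=b_{n_1}\cdots b_{n_k}\hat\psi_0$, combine each $\hat\psi_{n_i}$, $i<k$, with the factor $P_{n_i}$ of $b_{n_{i+1}}$, and use Lemma 8(b). After expanding the cosines, we obtain a linear combination of terms $e^{ipy}Q\hat\psi_{n_k}$, with $Q$ as in (\ref{Qn}) for $n=n_k$. By Lemma 8(a), every $x\in\supp\Psi_S$ has the form
\begin{equation}\label{address}
x=\sum_{i=0}^{k-1}\big(\ell_{n_i}v^{(i)}\pm5\ell_{n_{i+1}}e_2\big)+z,\qquad v^{(i)}\in\mathcal V,\quad z\in\ell_{n_k}H .
\end{equation}

Consider expressions (\ref{address}) with any given starting index $n_0$. Induction on $k$ shows that $|x_1|,|x_2|\le2\ell_{n_0}$. If $k\ge1$, apply this bound to the part of the expression starting at $n_1$. It shows that $\xi=x-\ell_{n_0}v^{(0)}$ satisfies
\[
|\xi_1|\le2\ell_{n_1},\qquad3\ell_{n_1}\le|\xi_2|\le7\ell_{n_1}.
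\]
In particular, $x$ lies in the same open quadrant as $v^{(0)}$. Points of $\ell_{n_0}H$ in that quadrant satisfy $|\xi_2|\le|\xi_1|$, so $x\notin\ell_{n_0}H$. Thus $x$ determines whether $k=0$. If $k\ge1$, it also determines $v^{(0)}$, $n_1$ and the first sign, because the intervals $[3\ell_n,7\ell_n]$ are disjoint. Subtracting the first summand and repeating, we see that $x$ determines $S$.

\medskip
\emph{Conclusion.} It follows that $|f_\omega|=\sum_S|\Psi_S|$ does not depend on $\omega$ and is supported in $[-2,2]^2$. We have $f_\omega=\psi_0$ on $\supp\psi_0$ and $f_\omega=\omega_n\Psi_{\{n\}}$ on $\supp\Psi_{\{n\}}$. So the $f_\omega$ are pairwise non-proportional.

For $d>2$, multiply $\psi_0$ by a fixed real non-zero function in $C_c^\infty(\R^{d-2})$, and let the $L_n$ act in the first two variables. For every $d\ge2$, pass to the cylinder given by Lemma 1, and absorb the finitely many fixed factors of (\ref{riesz}) in the initial function $\psi$. This gives (ii) and (iii).

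Finally, the convex hull of the support of a product (\ref{tensor}) is a box with edges parallel to the axes. All the $f_\omega$ have the same support. After a rotation, if necessary, its convex hull is not such a box. Rotations preserve the other assertions. This completes the proof of Theorem 2.

\subsection{Proof of Remark 1}
Let $\mathcal S$ be the connected set in question. We may assume that its elements are non-zero. Fix $p_0\in\R^d$ at which the common Fourier modulus is non-zero, and let $\xi\in\R^d$.

For $f\in\mathcal S$, the function $F_f(z)=\hat f(p_0+z\xi)$ is entire of exponential type. It depends continuously on $f$, locally uniformly in $z$, because the support is fixed. The product $F_f(z)\overline{F_f(\bar z)}$ does not depend on $f$. Hence the zeros of all the $F_f$ lie in one discrete set. By the argument principle, the multiplicity at each of its points is locally constant in $f$, and therefore constant on $\mathcal S$.

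For $f,g\in\mathcal S$, Hadamard's factorization theorem now gives $F_g(z)=c\,e^{iy(\xi)z}F_f(z)$, where $c=\hat g(p_0)/\hat f(p_0)$. The number $y(\xi)$ is real, since the moduli agree on $\R$. Differentiation at $z=0$ shows that it is linear in $\xi$. Thus $g$ is a constant multiple of a translate of $f$. Since $|g|=|f|$ has compact support, the translation is zero. This proves Remark 1.

\begin{thebibliography}{99}
\bibitem{A} A. Almuallem, N. Chimitt, B. Ma, Q. Guo, S. H. Chan, Pupil design for computational wavefront estimation, arXiv:2604.00225 (2026).
\bibitem{BK} J. Bourgain, G. Kozma, One cannot hear the winding number, J. Eur. Math. Soc. 9, 637--658 (2007).
\bibitem{B} M. Brion, Points entiers dans les poly\`edres convexes, Ann. Sci. \'Ecole Norm. Sup. 21, 653--663 (1988).
\bibitem{CDS} S. Conti, C. De Lellis, L. Sz\'ekelyhidi Jr., $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, in: Nonlinear Partial Differential Equations, Abel Symp. 7, Springer, 83--116 (2012).
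\bibitem{GKR} P. Grohs, S. Koppensteiner, M. Rathmair, Phase retrieval: uniqueness and stability, SIAM Review 62, 301--350 (2020).
\bibitem{I} R. S. Ismagilov, On the Pauli problem, Funct. Anal. Appl. 30, 138--140 (1996).
\bibitem{J} P. Jaming, Phase retrieval techniques for radar ambiguity problems, J. Fourier Anal. Appl. 5 (1999).
\bibitem{JKP} P. Jaming, K. Kellay, R. Perez III, Phase retrieval for wide band signals, J. Fourier Anal. Appl. 26 (2020); arXiv:1905.04095.
\bibitem{K} N. H. Kuiper, On $C^1$-isometric imbeddings I, II, Indag. Math. 17, 545--556, 683--689 (1955).
\bibitem{N} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60, 383--396 (1954).
\bibitem{NX1} R. G. Novikov, T. Xu, On non-uniqueness of phase retrieval in multidimensions, J. Fourier Anal. Appl. (2026); preprint version arXiv:2407.05030.
\bibitem{NX2} R. G. Novikov, T. Xu, On phase retrieval for continuous and discrete Fourier transforms, arXiv:2604.25662 (2026).
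\bibitem{RS} J. Rosenblatt, P. D. Seymour, The structure of homometric sets, SIAM J. Algebraic Discrete Methods 3, 343--350 (1982).
\bibitem{S} S. Shkarin, On Pauli pairs, arXiv:1209.1225 (2012).
\bibitem{W} A. Walther, The question of phase retrieval in optics, Optica Acta 10, 41--49 (1963).
\end{thebibliography}
\end{document}
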